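# The price of ignoring rewards when tuning kernel weighted importance sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel-WIS estimator of Spear et al. (2026) is tuned by cross-validating a regression of the importance weights on the context. This article determines how much any other bandwidth selection rule can gain. The setting has uniform contexts on the $d$-dimensional torus, a Gaussian kernel with $nh^d\gg\log n$, bounded non-degenerate weights that may vanish, a possibly misspecified behaviour policy, and independent training and test samples of size $n$. The price of a rule is the largest ratio of its error to that of the best bandwidth, where both errors are maximised over rewards.

Cross-validation is shown to have price of order $n^{1/(d+4)}$, the same as the best bandwidth fixed without data. The best rule that ignores rewards has price of order $n^{1/(4d+14)}$. Such rules need $n^{3/2}$ training observations, up to logarithms, to reach a bounded price, whereas $n$ observations suffice when rewards are used. If the weights are bounded away from zero, no fixed bandwidth improves on weighted importance sampling by more than a constant factor.

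## 1 Introduction

In off-policy evaluation (OPE) for contextual bandits, each observation consists of a context $S$, an action $A$ drawn from an unknown logging policy $\pi_l(\cdot|S)$, and a reward $R\in[0,1]$. The estimand is the value of an evaluation policy $\pi_e$:
$$J=\mathbb E[W^*R],\qquad W^*=\frac{\pi_e(A|S)}{\pi_l(A|S)}.$$
The analyst has a model $\pi_\beta$ of the logging policy, called the behaviour policy, and works with the weight $W=\pi_e(A|S)/\pi_\beta(A|S)$.

Spear et al. (2026) proposed dividing each weight by a kernel estimate of $m(s)=\mathbb E[W|S=s]$:
$$\hat J_h=\frac1n\sum_{i=1}^nR_iW_i\,\frac{\sum_{j=1}^nk_h(S_i-S_j)}{\sum_{j=1}^nk_h(S_i-S_j)W_j}.\tag{1}$$
Terms with $W_i=0$ are read as zero. This is the Kernel-WIS estimator, and $h=\infty$ gives weighted importance sampling (WIS).

### 1.1 Why bandwidth selection?

The main reported advantage of Kernel-WIS arises when $\pi_\beta\ne\pi_l$. A small bandwidth then removes more of the variation in $m$. It also gives each observation more influence over its own denominator, which creates a second bias.

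Spear et al. choose $h$ by cross-validating the regression of $W$ on $S$ in a training sample. They note that this criterion is only indirectly related to $J$, and they expect better rules to exist. The question addressed here is how much better a rule can be.

### 1.2 Types of selection rules

A *fixed* rule uses no data. A *reward-blind* rule uses the training contexts and actions, as cross-validation does. A *general* rule may also use the training rewards. Reward-blind rules are attractive because one set of weights serves every outcome, and because they keep the design of a study separate from its analysis (Rubin, 2001).

### 1.3 Related work

**Tuning of propensity scores.** Spear et al. prove consistency of (1) when $\pi_\beta=\pi_l$, with no rate and no guarantee for their selection rule. It is well known that nonparametric propensity scores may need to be undersmoothed (Hirano et al., 2003). Biases of order $1/(nh^d)$ appear in Ichimura and Linton (2005) and Newey and Robins (2018). Häggström and de Luna (2014) propose selectors targeted at a causal effect, and Ertefaie et al. (2023) propose one selector that uses outcomes and one that does not.

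The closest lower bounds are those of McGrath and Mukherjee (2022). For a related functional, they show that prediction-optimal tuning can be suboptimal over Hölder classes. Their tuning parameters are deterministic functions of a known smoothness. The lower bound below covers every data-driven reward-blind rule.

**Techniques.** The general rule below is of the type of Goldenshluger and Lepski (2011). Su et al. (2020) applied Lepski's principle to OPE. The reward-blind results use ideas from tolerant testing, particularly the separation rates of Canonne et al. (2022) and their use of a statistic that is quadratic for small signals and linear for large ones. Constructing moment-matched priors by duality follows Lepski et al. (1999). Lemma 4 is a form of the strong converse inequality of Ditzian and Ivanov (1993).

### 1.4 Contributions

Under the assumptions of section 2.2:

- The worst-case error of Kernel-WIS over rewards is determined up to constants, for each bandwidth and each triple of policies, with no smoothness assumption (theorem 1).
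- For equal sample sizes, the exact order of the price is found for cross-validation and for the best rule of each of the three types (theorem 3).
- For larger training samples, the best reward-blind price is found up to a logarithmic factor (theorem 3).

## 2 Methods

### 2.1 The price of a rule

A *design* is a triple $P=(\pi_e,\pi_\beta,\pi_l)$. A rule $\hat h$ is a possibly randomised function of a training sample of size $N$. It may depend on everything except $\pi_l$ and the reward law. The estimator (1) is computed on an independent test sample of size $n$. Define
$$\mathcal E(\hat h,P)=\sup\mathbb E|\hat J_{\hat h}-J|,\qquad \mathcal E^*(P)=\inf_{h\in\mathcal H_n}\mathcal E(h,P),\qquad \mathrm{Price}(\hat h)=\sup_P\frac{\mathcal E(\hat h,P)}{\mathcal E^*(P)}.$$
The first supremum is over all laws of $R\in[0,1]$ given $(S,A)$. The set $\mathcal H_n$ and the admissible designs are specified below.

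The benchmark $\mathcal E^*$ uses one bandwidth for all reward laws. It is therefore determined by quantities about which the rewards carry no information.

### 2.2 Theoretical results

The following assumptions are made throughout.

1. $S$ is uniform on $\mathbb R^d/\mathbb Z^d$. The action set is finite and has at least two elements.
2. The kernel is the periodised Gaussian, $k_h(x)=\sum_{z\in\mathbb Z^d}(2\pi h^2)^{-d/2}e^{-|x+z|^2/2h^2}$, with $k_\infty=1$.
3. The policies are not fitted on either sample, and $\pi_l,\pi_\beta>0$.
4. For a fixed $\kappa\in(0,1/2]$, $W\in\{0\}\cup[\kappa,1/\kappa]$ and $\mathrm{Var}(W|S)\ge\kappa$.
5. Bandwidths lie in $\mathcal H_n=[a_n^{1/d},\infty]$, where $na_n/\log n\to\infty$ and $na_n=n^{o(1)}$.

The first condition on $a_n$ is the lower bandwidth condition of Spear et al., written for the volume $h^d$. Assumption 4 permits deterministic evaluation policies. It implies $\kappa^2\le m\le1/\kappa$, since $W\ge\kappa W^2$.

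All statements hold for sufficiently large $n$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$, $\kappa$ and the number of folds. Write $K_hf=k_h*f$ and
$$I=\mathbb E\Big|\frac W{m(S)}-W^*\Big|,\qquad B_h=\|m-K_hm\|_1,\qquad\delta_h=\frac{k_h(0)}n\asymp\frac1{n\min(h,1)^d}.$$
The term $I$ is the misspecification left after exact normalisation in each context. It vanishes when $\pi_\beta=\pi_l$, and also whenever $\pi_e$ is deterministic.

**Theorem 1 (Error at a fixed bandwidth).** *Under assumptions 1 to 5, uniformly over designs and $h\in\mathcal H_n$,*
$$\mathcal E(h,P)\asymp I+B_h+\delta_h+n^{-1/2}.$$

**Corollary 2 (Positive weights).** *If also $W>0$ almost surely, then $\mathcal E(\infty,P)\le C\mathcal E^*(P)$.*

Spear et al. assume positive weights in their theory. In that case WIS is already within a constant of the best bandwidth, whatever the misspecification. The situation changes once weights may vanish.

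**Theorem 3 (Price of bandwidth selection).** *Under assumptions 1 to 5:*

*(i) Fixed rules: $\inf_{h\in\mathcal H_n}\mathrm{Price}(h)\asymp n^{1/(d+4)}$.*

*(ii) Cross-validation, as defined in section 2.3, with $N=n$: $\mathrm{Price}(\hat h_{\rm CV})\asymp n^{1/(d+4)}$.*

*(iii) Reward-blind rules: for $n\le N\le n^{3/2}$ and $L=3+\lceil\log(N/n)\rceil$,*
$$c\Big(\frac{n^{3/2}}{NL^4}\Big)^{1/(2d+7)}\le\inf_{\hat h\ \mathrm{reward\text{-}blind}}\mathrm{Price}(\hat h)\le C\Big(\frac{n^{3/2}}N\Big)^{1/(2d+7)}.$$
*For $N=n$ the order is therefore $n^{1/(4d+14)}$. The lower bound also holds for rules with values anywhere in $(0,\infty]$.*

*(iv) General rules: with $N=n$, algorithm 2 has price at most $C$.*

By (iii), a bounded reward-blind price requires $N\ge cn^{3/2}/(\log n)^4$, with $c$ depending on the bound, and $N=\lfloor n^{3/2}\rfloor$ suffices. The exponent $3/2$ is the same in every dimension. The proofs are given in appendix A.

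### 2.3 Bandwidth selection

For cross-validation, the training sample is split once into a fixed number $V\ge2$ of folds whose sizes differ by at most one. Let $\hat m_h^v$ be the Nadaraya–Watson regression of $W$ on $S$ fitted outside fold $v$. Let $\mathrm{CV}_v(h)$ be the average of $(W_i-\hat m_h^v(S_i))^2$ over fold $v$. Then $\hat h_{\rm CV}$ is any measurable minimiser of $\sum_v\mathrm{CV}_v$ over $\mathcal H_n$.

The other two rules use a grid. Given $\rho\ge1$, put $t_j=2^jn^{-1/2}$ and define $h_j$ by $\delta_{h_j}=\rho t_j$. The index runs from $0$ to the last $j_{\max}$ with $h_{j_{\max}}\in\mathcal H_n$. Abbreviate $\delta_j=\delta_{h_j}$, $B_j=B_{h_j}$ and $K_j=K_{h_j}$. Let $\phi=2\Phi-1$, where $\Phi$ is the standard normal distribution function.

**Algorithm 1 (reward-blind).** Take $\rho=(n^{3/2}/N)^{1/(2d+7)}$ and two disjoint halves of the training sample, each of size $N'=\lfloor N/2\rfloor$.

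1. For each $l$, divide the torus into $D_l=\lceil1/h_l\rceil^d$ equal cubes $q$, and put $\sigma_l=\sqrt{D_l/N}$.
2. For each $j<l$, compute on the first half
$$X_q=\frac{D_l}{N'}\sum_iW_i(1_q-K_j1_q)(S_i),\qquad\psi_{jl}=\sum_q\phi(X_q/\sigma_l)1_q.$$
3. Compute on the second half $U_{jl}=\frac1{N'}\sum_iW_i(\psi_{jl}-K_j\psi_{jl})(S_i)$.
4. Return $h_{\hat j}$, where $\hat j$ is the least $j$ such that $U_{jl}\le t_l$ for all $l>j$.

The function $\psi_{jl}$ acts as a synthetic reward, learnt so as to expose the smoothing bias at $h_j$.

**Algorithm 2 (using rewards).** Take $\rho=1$ and $M=2(C_0+1)$, with $C_0$ from lemma 5.

1. Compute the estimate (1) on the training sample at each $h_j$, and call it $\tilde J_j$.
2. Return $h_{\hat j}$, where $\hat j$ minimises
$$\mathrm{crit}(j)=\max_{l\ge j}\big(|\tilde J_j-\tilde J_l|-M\delta_l\big)_++M\delta_j.$$

## 3 Examples

### 3.1 Policy specification

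All lower bounds in theorem 3 use one family of designs. Fix a smooth non-zero function $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$. Divide the torus into $D=\ell^d$ equal cubes, and let $\varphi_q$ be $\varphi$ translated and dilated to cube $q$.

The evaluation policy always plays one action $a_0$. For coefficients $|\theta_q|\le1/2$, set
$$\pi_\beta(a_0|s)=\frac12,\qquad\pi_l(a_0|s)=\frac12\Big(1+\sum_q\theta_q\varphi_q(s)\Big).\tag{2}$$
Both policies spread their remaining mass evenly. Then $W\in\{0,2\}$, $m=1+\sum_q\theta_q\varphi_q$, $I=0$ and $\mathrm{Var}(W|S)\ge3/4$. Write $\bar\theta=D^{-1}\sum_q|\theta_q|$.

### 3.2 Results

A rule must decide whether to resolve the cubes. If $\bar\theta$ is of order $n^{-1/2}$ and $D\gg\sqrt n$, choosing $h\le1/\ell$ costs at least order $D/n$, although WIS has error of order $n^{-1/2}$. If many coefficients have a size $\epsilon\gg D/n$, choosing $h>1/\ell$ costs order $\epsilon$. Lemma 6 makes both statements precise.

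Table 1 lists the parameters used. In each row, the bandwidth $\rho^{-1/2}/\ell$ reduces the error from order $\epsilon$ to order $\epsilon/\rho$.

| Rule | Price $\rho$ | Cubes $D$ | Amplitude $\epsilon$ |
|---|---|---|---|
| Fixed | $n^{1/(d+4)}$ | $\rho\sqrt n$ | $1$ |
| Cross-validation | $n^{1/(d+4)}$ | $\rho^2$ | $\rho/\sqrt n$ |
| Reward-blind | $n^{1/(4d+14)}$ | $\rho\sqrt n$ | $\rho^{2+d/2}/\sqrt n$ |

*Table 1: Orders of the parameters in the lower bounds when $N=n$.*

A reward-blind rule must detect a perturbation in any of $D$ directions, since some reward is aligned with each of them. A general rule only needs to examine the direction of the actual reward.

## 4 Limitations

### 4.1 Scope of the model

The upper bounds are proved for uniform contexts, fixed dimension and one shared Gaussian bandwidth. The lower bounds carry over to any larger class of designs. Rules that reuse the test sample are not covered. Algorithm 2 requires knowledge of $\kappa$.

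### 4.2 Worst-case criterion

The hard designs depend on $n$ and use a deterministic evaluation policy. By corollary 2, vanishing weights are necessary for the polynomial lower bounds in (i) and (iii). The results do not rule out gains for particular rewards, or gains by a constant factor, such as those in the experiments of Spear et al. They concern the tuning of (1), and do not bound other estimators.

## 5 Conclusion

In the model studied, the expectation that cross-validation can be improved is correct:

- Its price has the same order as that of a bandwidth chosen without data.
- Algorithm 1 removes a power of $n$ from this price, and no reward-blind rule removes more.
- Removing the rest requires either the rewards or about $n^{3/2}$ training observations.

The logarithmic gap in theorem 3(iii) for $N\gg n$ remains open, as do matching upper bounds for general context laws.

## Appendix A. Theoretical results

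Standard concentration inequalities are taken from Boucheron et al. (2013). Two are used in the following forms.

- *Efron–Stein:* $\mathrm{Var}(Z)\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on observation $i$.
- *Talagrand:* a convex $1$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $x$ with probability at most $4e^{-x^2/4}$.

On $\mathcal H_n$, $\delta_h$ decreases continuously to $1/n$. Its maximum is both $o(1)$ and $n^{-o(1)}$.

### A.1 The kernel

The Fourier coefficients of $k_h$ are $e^{-2\pi^2h^2|z|^2}$. Together with assumption 2, this gives:

- $K_hK_{h'}=K_{\sqrt{h^2+h'^2}}$, $\int k_h=1$ and $k_h\le k_h(0)$. For $h\ge1$, $k_h\ge c$.
- $\|\nabla k_h\|_1\le C/h$ and $\|\Delta k_h\|_1\le C/h^2$.
- $\|\partial_hk_h\|_\infty\le Ch^{-d-1}$ and $\|\partial_hk_h\|_2\le Ch^{-d/2-1}$.
- $\|k_h\|_2^2=k_{\sqrt2h}(0)\asymp k_h(0)$.

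The ratio $\|k_h\|_2^2/k_h(0)$ is continuous, is below one, and tends to $2^{-d/2}$ as $h\to0$. Hence
$$k_h(0)-\|k_h\|_2^2\ge ck_h(0)\qquad(h\le1).\tag{3}$$

**Lemma 4.** *For all $h,h'\in(0,\infty]$, $B_h\le C\max\{1,(\delta_{h'}/\delta_h)^{2/d}\}B_{h'}$.*

*Proof.* Telescoping gives $B_{\sqrt jh}\le jB_h$ for integers $j\ge1$. Let $T_t=e^{t\Delta}=K_{\sqrt{2t}}$, $b=\|m-T_tm\|_1$ and $f=T_{jt}m$, so that $\|m-f\|_1\le jb$. From $f=T_{jt}f+T_{jt}(m-f)$,
$$t^2\|\Delta^2f\|_1\le\frac Cj\big(t\|\Delta f\|_1+b\big).$$
Taylor's formula gives $t\|\Delta f\|_1\le b+\frac12t^2\|\Delta^2f\|_1$. Taking $j$ to be a large constant yields $t\|\Delta f\|_1\le Cb$. For $t'\le t$, it follows that
$$\|m-T_{t'}m\|_1\le2jb+t'\|\Delta f\|_1\le Cb.$$
With telescoping, this proves $B_h\le C\max\{1,(h/h')^2\}B_{h'}$ for finite $h,h'$.

For $h\ge1$, the bound $k_h\ge c$ makes $K_h$ a strict $L^1$ contraction on functions of mean zero. Thus $cB_\infty\le B_h\le2B_\infty$, and each bandwidth may be replaced by its minimum with $1$. ∎

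Put $\eta=n^{-1/2}+\inf_{h\in\mathcal H_n}(B_h+\delta_h)$. Applying lemma 4 with a near-minimiser $h'$ gives
$$B_h\le C\eta\max\{1,(\eta/\delta_h)^{2/d}\}\quad\text{for all }h,\qquad B_{j_{\max}}\le C\eta.\tag{4}$$
The second bound uses $\delta_{h'}\le2\delta_{j_{\max}}$.

### A.2 Error at a fixed bandwidth

Write $g=K_hm$, $m_2(s)=\mathbb E[W^2|S=s]$ and $\mathrm{bias}(h)=\mathbb E\hat J_h-J$. Let $J^\circ=\mathbb E[RW/m(S)]$, so that $|J^\circ-J|\le I$.

**Lemma 5.** *For $h\in\mathcal H_n$, $\mathrm{Var}(\hat J_h)\le C/n$ and*
$$\mathbb E\hat J_h=\mathbb E[RW/g(S)]+O(\delta_h\|R\|_\infty).\tag{5}$$
*Equation (5) also holds for signed rewards. For $R\in[0,1]$ it gives $|\mathbb E\hat J_h-J^\circ|\le C_0(B_h+\delta_h)$, with $C_0=C_0(d,\kappa)$. For the reward $R=\kappa g(S)$,*
$$\mathrm{bias}(h)=-\kappa\,\frac{k_h(0)-\|k_h\|_2^2}n\int\frac{m_2-m^2}m+O\big(\delta_h^{3/2}+\delta_h\sqrt{B_h}\big).\tag{6}$$

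*Proof.* Put $\delta=\delta_h$, $k_{ij}=k_h(S_i-S_j)$, $F_i=\frac1n\sum_jk_{ij}$ and $H_i=\frac1n\sum_jk_{ij}W_j$.

*Moments.* Condition on observation $i$, with $W_i>0$, and on at most two others. Every summand of $F_i$ and $H_i$ lies in $[0,\delta/\kappa]$. By Bernstein's inequality, $F_i-1$ and $H_i-g(S_i)$ are $O(\sqrt\delta)$ in each fixed $L^p$, and $H_i<\kappa^2/4$ has probability at most $e^{-c/\delta}$. Since $H_i\ge\kappa\delta$ always, each fixed moment of $1/H_i$ is bounded. The same holds after deleting one of the other conditioned terms.

*Variance.* Let primes denote deletion of observation $n$, keeping the factors $1/n$. For $i<n$ with $W_i>0$,
$$\Big|\frac{F_i}{H_i}-\frac{F_i'}{H_i'}\Big|=\frac{k_{in}}n\,\frac{|H_i'-W_nF_i'|}{H_iH_i'}\le\frac{Ck_{in}F_i'}{nH_i'^2}.$$
Therefore
$$n|\hat J_h-\hat J_h'|\le\frac{W_nF_n}{H_n}+\frac Cn\sum_{i<n}k_{in}\frac{W_iF_i'}{H_i'^2}.$$
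Expand the square of the sum, and condition on observations $i,j,n$ in its $(i,j)$ term. The right side has second moment at most $C+Cn^{-2}\sum_{i,j<n}\mathbb E[k_{in}k_{jn}]\le C$. The Efron–Stein inequality gives the variance bound.

*Mean.* Condition on $(S_1,W_1)=(s,w)$ with $w>0$, drop the index, and put $X=g(s)F-H$. Then
$$\frac FH=\frac1g+\frac X{g^2}-\frac{X(H-g)}{g^3}+\frac{X(H-g)^2}{g^3H}.$$
The last term has mean $O(\delta^{3/2})$. Moreover $\mathbb EX=\delta(g-w)$, $\mathbb E(H-g)=O(\delta)$, and
$$\mathrm{Cov}(X,H)=\frac{n-1}{n^2}\int k_h(s-u)^2\{g(s)m(u)-m_2(u)\}\,du.$$
It follows that
$$\mathbb E\frac FH=\frac1g+\frac{\delta(g-w)}{g^2}+\frac1{ng^3}\int k_h(s-u)^2\{m_2(u)-g(s)m(u)\}\,du+O(\delta^{3/2}).$$
This proves (5).

For $R=\kappa g(S)$, $J=\kappa\int m$. Up to $O(\delta^{3/2})$, the quantity $\mathrm{bias}(h)/\kappa$ is therefore
$$\delta\int\frac{gm-m_2}g+\frac1n\iint k_h(s-u)^2\frac{m(s)}{g(s)^2}\{m_2(u)-g(s)m(u)\}\,du\,ds.$$
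Replace $g$ by $m$ in the first integral, and both $m(s)$ and $g(s)$ by $m(u)$ in the second. This costs $O(\delta\sqrt{B_h})$, because $k_h^2/n\le\delta k_h$, $\|m-g\|_1=B_h$, and
$$\iint k_h(s-u)\{m(u)-g(s)\}^2\,du\,ds=\|m\|_2^2-\|g\|_2^2\le CB_h.$$
Equation (6) follows. ∎

**Proof of theorem 1.** Lemma 5 gives the upper bound. For the lower bound, write $\mathcal E=\mathcal E(h,P)$.

Le Cam's two-point bound, with rewards that are Bernoulli$(\frac12\pm\frac18n^{-1/2})$ independently of $(S,A)$, gives $\mathcal E\ge cn^{-1/2}$. This also applies to every reward-blind rule, for any $N$, since only the $n$ test rewards are used.

Applying (5) to the indicators of $\{m>g\}$ and its complement gives $B_h\le C(\mathcal E+\delta_h)$. For $h\le1$, equations (3) and (6) give
$$\mathcal E\ge c\delta_h-C\delta_h^{3/2}-C\sqrt{\delta_h}\,B_h.$$
Since $\delta_h=o(1)$, these two bounds imply $\delta_h\le C\mathcal E$. For $h>1$, the same conclusion follows from $\delta_h\le C/n$. Hence also $B_h\le C\mathcal E$.

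Finally, the indicator of $\{W/m>W^*\}$ or of its complement has $|J^\circ-J|\ge I/2$. Thus $I/2\le\mathcal E+C_0(B_h+\delta_h)\le C\mathcal E$. ∎

**Proof of corollary 2.** Positive weights give $\mathbb E[W^*/W\,|\,S]=\sum_a\pi_\beta(a|S)=1$. Hence
$$\frac1m-1=\mathbb E\Big[\frac{W/m-W^*}W\,\Big|\,S\Big].$$
It follows that $B_\infty\le2\|m-1\|_1\le2I/\kappa^2$. Theorem 1 completes the proof. ∎

Theorem 1 shows that $\mathcal E^*\asymp I+\eta$. Since the two samples are independent, a reward-blind rule has price at most $C\rho$, for $\rho\ge1$, provided that
$$\mathbb E[B_{\hat h}+\delta_{\hat h}]\le C\rho\eta\quad\text{for every design}.\tag{7}$$
In the other direction, Jensen's inequality gives $\mathcal E(\hat h,P)\ge\mathbb E|\mathrm{bias}(\hat h)|$ for every fixed reward law.

### A.3 The hard designs

**Lemma 6.** *Consider (2) with $D\le1/a_n$ and $\max_q|\theta_q|\le\sigma$. There is a constant $c_0\in(0,1/2)$ such that the following hold.*

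*(a) $\mathcal E^*\le C(\bar\theta+n^{-1/2})$. If $\rho\ge1$ and $\rho^{d/2}D\le1/a_n$, then also*
$$\mathcal E^*\le C(\bar\theta/\rho+\rho^{d/2}D/n+n^{-1/2}).$$

*(b) If $\sigma\le n^{-1/5}$ and $\bar\theta\le D/n$, the reward $R=1$ has $\mathrm{bias}(h)\le-cD/n$ for every $0<h\le1/\ell$.*

*(c) Suppose $\theta_q=\epsilon\tau_q+\theta_q'$, where $\tau_q\in\{0,\pm1\}$ and at least $D/4$ of the $\tau_q$ are non-zero. If $\sigma\le c_0$ and $\bar\theta'+D/n\le c_0\epsilon$, then a single reward has $\mathrm{bias}(h)\ge c\epsilon$ for every $h>1/\ell$.*

*Proof.* (a) Apply theorem 1 at $h=\infty$, where $B_\infty\le2\bar\theta$. Apply it again at $h=\rho^{-1/2}/\ell$, where $B_h\le\frac12h^2\|\Delta m\|_1\le C\bar\theta/\rho$.

(b) Here $\delta_h\ge cD/n$. First let $h\in\mathcal H_n$. Then $B_h\le2\bar\theta\le C\delta_h$. Split the reward as $1=g+(1-g)$, where $|1-g|\le\sigma$. Use (3) and (6) on the first part and (5) on the second. This gives
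$$\mathrm{bias}(h)\le-c\delta_h+C\delta_h^{3/2}+C\sigma\delta_h\le-c\delta_h/2.$$

Now let $h\notin\mathcal H_n$. Put $p=m/2$, $Z_j=W_j/2$ and $k_0=k_h(0)$. For fixed $s$, define
$$Y=\sum_{j=3}^nk_h(s-S_j)Z_j,\qquad y(s)=(n-1)K_hp(s)\,\mathbb E\frac1{k_0+Y}.$$
Separating the terms with $Z_j=0$ in the numerator of (1) gives
$$\mathbb E\hat J_h=\int p\,\Big(1+y\,\frac{1-K_hp}{K_hp}\Big).$$
The shares $k_h(s-S_j)Z_j/\sum_{i\ge2}k_h(s-S_i)Z_i$, for $j\ge2$, sum to at most one. Thus
$$(n-1)\int k_h(s-u)p(u)\,\mathbb E\frac1{k_h(s-u)+Y}\,du\le1.$$
Subtract $y(s)$ from both sides. Jensen's inequality, $p\ge1/4$, $\mathbb EY\le n$ and (3) give
$$1-y\ge\frac{(n-1)(k_0-\|k_h\|_2^2)}{4(k_0+n)^2}\ge\frac{c\delta_h}{(1+\delta_h)^2}.$$
Also $y\le1/\delta_h$, so $1-y\ge c\min(\delta_h,1)$. Consequently $\mathrm{bias}(h)\le C\sigma-c\min(\delta_h,1)$. As $\delta_h\ge n^{-o(1)}$, the first term is negligible.

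(c) Let $\psi=\sum_q\tau_q\varphi_q$ and $R=(1+\psi(S))/2$. By (5) and $\int(m-g)=0$,
$$\mathrm{bias}(h)=\frac\epsilon2\langle\psi,\psi-K_h\psi\rangle+O(\bar\theta'+\sigma\bar\theta+D/n).$$
The remainder is $O(c_0\epsilon)$. By Parseval's identity, the inner product is non-decreasing in $h$. It equals $\frac12\iint k_h(s-u)(\psi(s)-\psi(u))^2\,du\,ds$. At $h=1/\ell$, $k_h(s-u)\ge cD$ whenever $s$ and $u$ share a cube. Each cube with $\tau_q\ne0$ therefore contributes at least $c/D$. Taking $c_0$ small proves the claim. ∎

### A.4 Fixed rules: theorem 3(i)

Let $\rho=n^{1/(d+4)}$.

*Upper bound.* Take $\delta_h=\rho n^{-1/2}\le\rho\eta$. If $\eta\le1/\rho$, then $\eta/\delta_h\le\rho^{d/2}$, and (4) gives $B_h\le C\rho\eta$. Otherwise $B_h\le C\le C\rho\eta$. Thus (7) holds.

*Lower bound.* Take $\ell=\lceil(\rho\sqrt n)^{1/d}\rceil$. If $h\le1/\ell$, use $\theta=0$. By lemma 6(a,b), the error is at least $c\rho n^{-1/2}$, while $\mathcal E^*\le Cn^{-1/2}$.

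If $h>1/\ell$, use $\theta_q=c_0$ for all $q$. By lemma 6(c), the error is at least $c$. Since $\rho^{d/2}D/n\asymp1/\rho$, lemma 6(a) gives $\mathcal E^*\le C/\rho$. ∎

### A.5 Cross-validation: theorem 3(ii)

Let $\rho=n^{1/(d+4)}$, $\lambda=(\log n)/n$ and $\hat h=\hat h_{\rm CV}$. For a given fold, write $\hat m_h=\hat g_h/\hat f_h$. Here $\hat f_h(s)$ and $\hat g_h(s)$ are the averages of $k_h(s-S_j)$ and $k_h(s-S_j)W_j$ outside that fold. Put $\mathcal L_v(h)=\|\hat m_h^v-m\|_2^2$.

*Step 1: uniform bounds.* With probability at least $1-C/n$, the following hold for all folds and all $h,h'\in\mathcal H_n$:
$$\mathcal L_v(h)\ge c\delta_h-C\lambda,\tag{8}$$
$$|\mathrm{CV}_v(h)-\mathrm{CV}_v(h')-\mathcal L_v(h)+\mathcal L_v(h')|\le C\sqrt\lambda\,\|\hat m_h^v-\hat m_{h'}^v\|_2+C\lambda.\tag{9}$$

To prove this, apply Bernstein's inequality at $h=a_n^{1/d}$ on a polynomially fine net of contexts. Since $na_n/\log n\to\infty$, it gives $\frac12\le\hat f_h\le\frac32$ everywhere with probability at least $1-1/n$. The semigroup property extends this bound to every larger $h$.

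On this event, $\|\partial_h\hat m_h\|_\infty+|\partial_h\delta_h|\le Ch^{-d-1}$, whose integral over $\mathcal H_n$ is at most $Cn$. A deterministic set of $Cn^2$ bandwidths therefore approximates all $\hat m_h$ and $\delta_h$ within $1/n$. It suffices to prove each inequality on that set with failure probability $n^{-5}$.

Inequality (9) is Bernstein's inequality conditional on the data outside the fold, since the difference of losses is bounded by $C|\hat m_h-\hat m_{h'}|(S)$.

For (8), condition on the contexts and write $\hat m_h=\sum_jW_j\omega_j$. The functions $\omega_j\ge0$ satisfy
$$\sum_j\omega_j=1,\qquad\int\omega_j\le C/n,\qquad\|\omega_j\|_2^2\ge c\delta_h/n.$$
Assumption 4 makes the conditional mean of $\mathcal L_v(h)$ at least $c\delta_h$. Since $\|\sum_jx_j\omega_j\|_2^2\le\sum_jx_j^2\int\omega_j$, the function $\sqrt{\mathcal L_v(h)}$ of the weights is convex and $Cn^{-1/2}$-Lipschitz. Talagrand's inequality gives $\sqrt{\mathcal L_v(h)}\ge c\sqrt{\delta_h}-C\sqrt\lambda$ with the required probability, and hence (8).

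*Step 2: a maximal inequality.* Fix $h'\in\mathcal H_n$. Let $e_h=\hat m_h-K_hm$ and $e^*(s)=\sup_{h\ge h'}|e_h(s)|$. Note that
$$e_h=(\hat g_h-K_hm)+\hat m_h(1-\hat f_h),\qquad0\le\hat m_h\le1/\kappa.$$
Write each bracket as its value at $h=\infty$ minus the integral of its derivative. Minkowski's inequality gives
$$\big(\mathbb Ee^*(s)^2\big)^{1/2}\le\frac C{\sqrt n}\Big(1+\int_{h'}^\infty\|\partial_hk_h\|_2\,dh\Big)\le C\sqrt{\delta_{h'}}.\tag{10}$$

*Step 3: the selected bandwidth.* On the event of step 1, minimality of $\hat h$ gives
$$\sum_v\{\mathcal L_v(\hat h)-\mathcal L_v(h')\}\le C\sqrt\lambda\sum_v\|\hat m^v_{\hat h}-\hat m^v_{h'}\|_2+C\lambda.\tag{11}$$
Each norm is at most $\mathcal L_v(\hat h)^{1/2}+\mathcal L_v(h')^{1/2}$, so $\sum_v\mathcal L_v(\hat h)\le C\sum_v\mathcal L_v(h')+C\lambda$. By (8) and (10),
$$\mathbb E\delta_{\hat h}\le C\big(\|m-K_{h'}m\|_2^2+\delta_{h'}+\lambda\big).\tag{12}$$

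*Step 4: lower bound.* In (2), take every $\theta_q$ equal to $\epsilon=\rho n^{-1/2}$, and take $\ell=\lceil(M_1\rho^2)^{1/d}\rceil$ for a constant $M_1$. With $h'=\infty$, (12) gives $\mathbb E\delta_{\hat h}\le C\epsilon^2$. Hence
$$\mathbb P(\hat h\le1/\ell)\le Cn\epsilon^2/D\le C/M_1\le1/2$$
when $M_1$ is large. Lemma 6(c) gives $\mathcal E(\hat h,P)\ge c\epsilon$. Since $\rho^{d/2}D\asymp\sqrt n$, lemma 6(a) gives $\mathcal E^*\le Cn^{-1/2}$. The price is at least $c\rho$.

*Step 5: upper bound.* Since $\|m-K_hm\|_2^2\le CB_h$, (12) gives $\mathbb E\delta_{\hat h}\le C\eta$.

Now choose $h'\in\mathcal H_n$ with $\delta_{h'}=\eta\rho^{-d/2}$. By (4), $B_{h'}\le C\rho\eta$. Since $\eta\ge n^{-1/2}$, both $\delta_{h'}$ and $\lambda$ are at most $(\rho\eta)^2$. If $\hat h\le h'$, lemma 4 gives $B_{\hat h}\le C\rho\eta$.

If $\hat h>h'$, put $x=K_{\hat h}m-K_{h'}m$ and $y=K_{h'}m-m$. Parseval's identity gives $\langle x,y\rangle\ge0$. In each fold, therefore,
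$$\mathcal L_v(\hat h)-\mathcal L_v(h')=\|x+y+e_{\hat h}\|_2^2-\|y+e_{h'}\|_2^2\ge\tfrac12\|x\|_2^2-2\|e^*\|_2^2-4\langle e^*,|y|\rangle.$$
Insert this into (11), using $\|\hat m_{\hat h}-\hat m_{h'}\|_2\le\|x\|_2+2\|e^*\|_2$. By (10),
$$\mathbb E[\|x\|_2^2;\ \hat h>h']\le C\big(\delta_{h'}+\sqrt{\delta_{h'}}\,B_{h'}+\lambda\big)\le C(\rho\eta)^2.$$
Since $B_{\hat h}\le B_{h'}+\|x\|_2$, (7) follows. ∎

### A.6 Reward-blind rules: the lower bound in theorem 3(iii)

Let $\rho=(n^{3/2}/(NL^4))^{1/(2d+7)}$. The design $\theta=0$ and Le Cam's bound show that every reward-blind price is at least $c$. It may therefore be assumed that $\rho$ exceeds a large constant. Set
$$\ell=\lceil(\rho\sqrt n)^{1/d}\rceil,\qquad\sigma=\sqrt{D/N},\qquad x_0=\frac1{\sigma L^2\sqrt n},\qquad\epsilon=\sigma\sqrt{x_0}.$$
Then $\sigma\le n^{-1/5}$, $L^2x_0=\sqrt{N/(nD)}\le1$ and $\rho^{d/2}D\le Cn^{5/8}$. Also $(\epsilon n/D)^4=n^3/(NL^4D^3)\asymp\rho^{2d+4}$, so
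$$\epsilon\asymp\rho^{1+d/2}D/n.\tag{13}$$

*Step 1: two priors.* Markov's polynomial inequality states that $\|Q'\|_\infty\le2L^2\|Q\|_\infty$ on $[0,1]$ when $\deg Q\le L$. On these polynomials, the functional $Q\mapsto Q(x_0)-Q(0)$ thus has norm at most $2L^2x_0$.

By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[0,1]$ of total variation at most $2L^2x_0$. Taking $Q=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $\alpha\le L^2x_0$. With $[x]$ denoting a unit mass at $x$, define
$$\mu_0=\frac{[0]+\nu^+}{1+\alpha},\qquad\mu_1=\frac{[x_0]+\nu^-}{1+\alpha}.$$
These probability measures share their first $L$ moments. Their higher moments differ by at most $2L^2x_0$.

Under prior $b\in\{0,1\}$, let $\theta_q=\pm\sigma\sqrt{x_q}$, with independent fair signs and independent $x_q\sim\mu_b$. Let $\mathbb P_b$ be the resulting law of the training contexts and actions.

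*Step 2: the priors cannot be distinguished.* Only the signs $Y_i=W_i-1$ carry information about $\theta$. Given the contexts, different cubes are independent. In a cube containing $N_q$ observations, the density of the signs relative to fair coins is
$$f_b=\mathbb E_b\prod_{i:S_i\in q}\big(1+\theta_q\varphi_q(S_i)Y_i\big).$$
The atom at zero gives $f_0\ge1/2$. Distinct products of the $Y_i$ are orthonormal under fair coins, and odd moments of $\theta_q$ vanish. The Kullback–Leibler divergence in this cube is thus at most
$$\int\frac{(f_1-f_0)^2}{f_0}\le2\sum_{j>L}\binom{N_q}{2j}\sigma^{4j}(2L^2x_0)^2.$$
Now $\mathbb E\binom{N_q}{2j}\le(N/D)^{2j}/(2j)!=\sigma^{-4j}/(2j)!$ and $DL^4x_0^2=N/n$. Summing over cubes gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{16N/n}{(2L+2)!}\le\frac{16}{8!},$$
where $(2L+2)!\ge8!\,e^{L-3}$ was used. By Pinsker's inequality, the total variation distance is below $0.1$. Every reward-blind rule therefore satisfies $\mathbb P_0(\hat h\le1/\ell)\ge0.45$ or $\mathbb P_1(\hat h>1/\ell)\ge0.45$.

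*Step 3: the first case.* Under prior $0$, $\mathbb E\bar\theta\le\sigma\alpha\le n^{-1/2}$, so $\bar\theta\le10n^{-1/2}$ with probability at least $0.9$. Some design with this property has $\mathbb P(\hat h\le1/\ell)\ge1/4$. For that design, lemma 6(a,b) gives $\mathcal E(\hat h,P)\ge c\rho n^{-1/2}$ and $\mathcal E^*\le Cn^{-1/2}$.

*Step 4: the second case.* Under prior $1$, write $\theta_q=\epsilon\tau_q+\theta_q'$. The first term records draws from the component $[x_0]$, and the second records draws from $\nu^-$. Then $\mathbb P(\tau_q\ne0)\ge1/2$ and $\mathbb E\bar\theta'\le n^{-1/2}$.

With probability at least $0.8$, at least $D/4$ of the $\tau_q$ are non-zero and $\bar\theta'\le10n^{-1/2}$. Some such design has $\mathbb P(\hat h>1/\ell)\ge1/4$. By (13), lemma 6(c) applies and gives $\mathcal E(\hat h,P)\ge c\epsilon$, while lemma 6(a) gives $\mathcal E^*\le C\epsilon/\rho$.

In both cases the price is at least $c\rho$. No restriction on the range of $\hat h$ was used. ∎

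### A.7 Reward-blind rules: the upper bound in theorem 3(iii)

Condition (7) is verified for algorithm 1. For $j<l$, let $\vartheta_q=\mathbb EX_q$, which is the average of $m-K_jm$ over cube $q$. Conditional on the first half of the sample, $U_{jl}$ has variance at most $C/n$ and mean
$$\bar U_{jl}=\frac1{D_l}\sum_q\vartheta_q\,\phi(X_q/\sigma_l)\le B_j.$$

*Step 1: the bandwidth is not too small.* Let $j_1\ge0$ be the least integer with $t_{j_1}\ge C_1\eta$, for a large constant $C_1$. For grid indices $j\ge j_1$, (4) gives $B_j\le t_j/2$. By Chebyshev's inequality,
$$\mathbb P(\hat j>j)\le\sum_{l>j}\frac C{nt_l^2}\le C4^{-j}.$$
Hence $\mathbb Et_{\hat j}\le t_{j_1}+C\sum_{j\ge j_1}4^{-j}t_{j+1}\le C\eta$, and $\mathbb E\delta_{\hat j}\le C\rho\eta$.

*Step 2: reduction to one partition.* Let $l$ be the least index with $\delta_l\ge\eta\rho^{-d/2}$, or $j_{\max}$ if there is none. By (4), $B_j\le C\rho\eta$ for all $j\ge l$. Only the event $\hat j<l$ remains, so assume $l>0$. Then $\delta_l\le2\eta\rho^{-d/2}$.

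Write $D=D_l\asymp n\delta_l$ and $\sigma=\sigma_l$. Thus $D\ge c\sqrt n$ and $\sigma^2\le C\delta_l=o(1)$. For $j<l$, define
$$b_j=\frac1D\sum_q|\vartheta_q|,\qquad G_j=\frac1D\sum_q\frac{\vartheta_q^2}{\sigma+|\vartheta_q|}.$$
The Cauchy–Schwarz inequality gives $b_j^2\le G_j(\sigma+b_j)$, and so
$$b_j\le G_j+\sqrt{\sigma G_j}.\tag{14}$$

Let $\Pi$ average over the cubes, let $y=m-K_jm$, and let $h'=M_2h_l$ for a constant $M_2$. Poincaré's inequality on each cube gives
$$\|y-\Pi y\|_1\le2\|y-K_{h'}y\|_1+Ch_l\|\nabla K_{h'}y\|_1\le4B_{h'}+\frac C{M_2}\|y\|_1.$$
Here $\|y\|_1=B_j$ and $\|\Pi y\|_1=b_j$. Taking $M_2$ large and using lemma 4 yields
$$B_j\le2b_j+CB_l.\tag{15}$$

*Step 3: mean of the statistic.* The independent summands of $X_q/\sigma$ are bounded by $CD/(N\sigma)=C\sigma$. Their total variance $v_q$ is at most $CD/(N\sigma^2)=C$. Their third absolute central moments therefore sum to at most $C\sigma$. Since $\phi'''$ is bounded, Lindeberg's replacement of the summands by Gaussians gives
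$$\mathbb E\phi(X_q/\sigma)=\phi\Big(\frac{\vartheta_q}{\sigma\sqrt{1+v_q}}\Big)+O(\sigma).$$
Consequently $\mathbb E\bar U_{jl}\ge cG_j-C\sigma b_j$. By (14) and $\sigma=o(1)$, there are constants $c_1,C_2$ with
$$\mathbb E\bar U_{jl}\ge2c_1G_j-C_2\sigma^3.$$

*Step 4: fluctuations of the statistic.* Let $\Theta=\sum_q|\vartheta_q|1_q$, so that $\|\Theta\|_2^2\le CG_j$. Deleting observation $i$ from the first half changes $\bar U_{jl}$ by at most $C(\Theta+K_j\Theta)(S_i)/(\sigma N)$. The Efron–Stein inequality gives $\mathrm{Var}(\bar U_{jl})\le CG_j/D$.

Put $\zeta_j=(c_1G_j-C_2\sigma^3-U_{jl})_+$. Then
$$\zeta_j\le|U_{jl}-\bar U_{jl}|+\big(|\bar U_{jl}-\mathbb E\bar U_{jl}|-c_1G_j\big)_+.$$
The last term vanishes if $G_j=0$. Otherwise use $(|x|-a)_+\le x^2/(4a)$. In either case, $\mathbb E\zeta_j\le Cn^{-1/2}+C/D\le Cn^{-1/2}$.

*Step 5: the smoothing bias.* If $\hat j<l$, then $U_{\hat jl}\le t_l$, so $c_1G_{\hat j}\le t_l+C_2\sigma^3+\sum_{j<l}\zeta_j$. Since $l\,n^{-1/2}\le t_l$, it follows that $\mathbb E[G_{\hat j};\hat j<l]\le C(t_l+\sigma^3)$. By (14) and Jensen's inequality,
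$$\mathbb E[b_{\hat j};\ \hat j<l]\le C\big(t_l+\sigma^2+\sqrt{\sigma t_l}\big).$$
The first two terms are at most $C\delta_l\le C\eta$. For the third, $\delta_l\ge\rho n^{-1/2}$ and the definition of $\rho$ give
$$(\sigma t_l)^2\le\frac{Cn\delta_l^3}{N\rho^2}\le C\delta_l^4\,\frac{n^{3/2}}{N\rho^3}=C\delta_l^4\rho^{2d+4}\le C(\rho\eta)^4.$$
Together with (15) and step 1, this proves (7). ∎

### A.8 General rules: theorem 3(iv)

Fix a design and a reward law. Put $J_j=\mathbb E\tilde J_j=\mathbb E\hat J_{h_j}$ and $\zeta=\max_j(|\tilde J_j-J_j|-\delta_j)_+$. Lemma 5 gives
$$\mathbb E\zeta\le\sum_j\frac C{n\delta_j}\le Cn^{-1/2}.$$

Let $j^*$ be the least index with $\delta_{j^*}\ge\eta$, or $j_{\max}$ if there is none. Then $\delta_{j^*}\le2\eta$. By (4) and lemma 5,
$$|\tilde J_l-J^\circ|\le C\eta+\zeta+M\delta_l/2\qquad(l\ge j^*).\tag{16}$$
Thus $M\delta_{\hat j}\le\mathrm{crit}(\hat j)\le\mathrm{crit}(j^*)\le C(\eta+\zeta)$.

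If $\hat j\ge j^*$, (16) gives $|\tilde J_{\hat j}-J^\circ|\le C(\eta+\zeta)$. If $\hat j<j^*$, the same bound follows from (16) at $l=j^*$ and
$$|\tilde J_{\hat j}-\tilde J_{j^*}|\le\mathrm{crit}(\hat j)+M\delta_{j^*}.$$
Since $|J_{\hat j}-\tilde J_{\hat j}|\le\delta_{\hat j}+\zeta$, it follows that $\mathbb E|J_{\hat j}-J^\circ|\le C\eta$. The independent test sample adds at most $Cn^{-1/2}$, and $|J^\circ-J|\le I$. Therefore
$$\mathbb E|\hat J_{\hat h}-J|\le I+C\eta\le C\mathcal E^*(P),$$
uniformly over reward laws. ∎
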